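# Local Minima of the Cross-Validation Score for Asymmetric Kernel Density Estimation from Length-Biased Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kakizawa (2023) observed that the cross-validation score of his asymmetric kernel estimator for length-biased data has several local minima in small samples, and that they seem to disappear as the sample size $n$ grows. We determine when they do, for the log-normal and Birnbaum–Saunders kernels and for smooth densities that behave like $x^a$, $a\ge0$, at the origin and satisfy a tail condition. Local minima are counted below a small fixed smoothing level. If $a\ge1/2$, there is exactly one with probability tending to one. If $0<a<1/2$, their number is tight, but exceeds any given integer with probability bounded away from zero. If $a=0$, their number is asymptotic to an explicit multiple of $\log n$. In that case the global minimizer gives an integrated squared error of order $n^{-1/2}$ and the largest local minimizer gives $n^{-2/3}(\log n)^{1/3}$, although $n^{-2/3}$ is attainable.

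**Keywords:** length-biased data; asymmetric kernel; cross-validation; local minima; Rice's formula

## 1. Introduction

Least squares cross-validation (LSCV), due to Rudemo (1982) and Bowman (1984), is a standard way of tuning a kernel density estimator. For direct data and location-scale kernels, its global minimizer is asymptotically optimal (Hall (1983), Stone (1984)). The score may nevertheless have several local minima. This was studied by Hall and Marron (1991), and a common remedy is to take the largest local minimizer (Jones et al. (1996)). For biased data, LSCV for the estimator of Jones (1991) was considered by Wu (1997), Guillamón et al. (1998), and Borrajo et al. (2017).

Kakizawa (2023) replaced the kernel in Jones's estimator by an asymmetric one. In his simulations with $f(x)=xe^{-x}$, the score had multiple local minima at $n=100$, contrary to his experience with direct data, and the problem appeared to be gone at $n=300$. We ask whether it really goes away, and for which densities.

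The answer depends on the origin. An observation $Y$ has weight proportional to $1/Y$, and an asymmetric kernel is narrowest where these weights are largest. For Kakizawa's density, the extra minima do disappear, but their probability is at least of order $n^{-2/5}$. For the exponential density, their number tends to infinity, and neither the deepest minimum nor the rightmost one gives the best rate. The closest earlier work known to us is that of Hall and Marron (1991), where there are no weights and no boundary effect.

Our proofs continue the score to complex values of the smoothing parameter. They borrow two devices from the theory of random analytic functions: compactness from moment bounds (see Shirai (2012)), and Jensen's formula combined with a small-ball estimate (see Tao and Vu (2015)). We also use the known fact that ties make an LSCV score very negative (Silverman (1986; Section 3.4.3)).

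Section 2 defines the score. Sections 3 and 4 give the assumptions and results, Section 5 gives examples, and Section 6 describes the limitations. The proofs are in the appendices.

We write $\|\cdot\|_2$ for the $L^2$ norm, $\varphi$ for the standard normal density, and $\zeta=\int\varphi^2=1/(2\sqrt\pi)$. The notation $X_n\asymp_p x_n$ means that $X_n/x_n$ and $x_n/X_n$ are both $O_p(1)$.

## 2. Preliminaries

### 2.1. The Estimator

Let $f$ be a density on $[0,\infty)$ with mean $\mu$, and let $Y_1,\dots,Y_n$ be iid with density $xf(x)/\mu$. Kakizawa's estimator is
$$
\hat f_\beta(x)=\frac{\hat\mu}{n}\sum_{i=1}^n\frac{k(Y_i;\beta,x)}{Y_i},\qquad
\frac1{\hat\mu}=\frac1n\sum_{i=1}^n\frac1{Y_i+\epsilon}+\epsilon,
$$
where $0\le\epsilon=O(n^{-1/2})$. Put $ISE(\beta)=\|\hat f_\beta-f\|_2^2$.

### 2.2. The LSCV Score

Kakizawa does not display his score. We use the version that omits the $i$th summand of $\hat f_\beta$ when evaluating it at $Y_i$:
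$$
CV(\beta)=\int_0^\infty\hat f_\beta^2(x)\,dx-\frac{2\hat\mu^2}{n^2}\sum_{i\ne j}\frac{k(Y_j;\beta,Y_i)}{Y_iY_j}.
$$
Its minimizers do not depend on $\hat\mu$.

## 3. Assumptions

**K.** For a fixed $q\ge0$, let $h(v)=\sinh(qv)/q$, with $h(v)=v$ if $q=0$. The kernel is
$$
k(s;\beta,x)=\frac{\sqrt m}{s}\,h'(v)\,\varphi\{\sqrt m\,h(v)\},\qquad m=1+\frac x\beta,\quad v=\log\frac{s}{x+\beta}.
$$

This is Kakizawa's qBS kernel with the normal generator and $(\theta,c)=(0,1)$. His simulations include $q=0$ (log-normal) and $q=1/2$ (Birnbaum–Saunders).

**F($a$).** $f(x)=x^ag(x)$, where $a\ge0$, $g\in C^2[0,\infty)$ and $g(0)>0$. Also, $f$, $f'$ and $f''$ are $O(x^{-3})$ as $x\to\infty$.

The integrated squared bias may have local minima at large $\beta$, which are unrelated to sampling. We therefore fix a sufficiently small $b_0>0$, depending only on $f$ and $q$ (see Lemma A2), and define:

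- $\mathcal N_n$, the number of local minimizers of $CV$ in $(0,b_0)$;
- $\check\beta$, the largest of these;
- $\hat\beta$, any global minimizer of $CV$ over $(0,\infty)$.

With probability tending to one, $\hat\beta$ exists and lies in $(0,b_0)$ (Lemma B3).

## 4. Main Results

### 4.1. Densities Vanishing at the Origin

Let $B_f=\frac32f'+\frac x2f''$, and put
$$
(c_1,c_2)=\begin{cases}\big(\int B_f^2,\ \zeta\mu\int x^{-3/2}f(x)\,dx\big),&a>1/2,\\[2pt]
\big(\{5g(0)/8\}^2,\ \zeta\mu g(0)\big),&a=1/2,\end{cases}
\qquad u_*=\Big(\frac{c_2}{4c_1}\Big)^{2/5}.
$$

**Theorem 1.** *Assume K and F($a$) with $a\ge1/2$.*

*(i) $P(\mathcal N_n=1)\to1$, and $n^{2/5}\hat\beta\to u_*$ in probability.*

*(ii) If $a>1/2$, then for every integer $p\ge1$,*
$$
\liminf_{n\to\infty}\ n^{2p(2a-1)/5}\,P(\mathcal N_n\ge p+1)>0 .
$$

**Remark 1.** For $a>1/2$, $u_*n^{-2/5}$ is the value $\beta_{\rm opt}$ in Kakizawa's Theorem 4. Part (i) thus justifies the selector in his simulations for these kernels.

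**Theorem 2.** *Assume K and F($a$) with $0<a<1/2$. Then $\mathcal N_n=O_p(1)$, but*
$$
\liminf_{n\to\infty}P(\mathcal N_n\ge p)>0\quad\text{for every }p.
$$
*The smallest and the largest local minimizers in $(0,b_0)$ are both $\asymp_p n^{-1/(a+2)}$.*

### 4.2. Densities Positive at the Origin

For $v\in\mathbb R$, define $\psi(v)=k(e^v;1,0)=e^{-v}h'(v)\varphi\{h(v)\}$, and put
$$
\gamma_q=\frac1{2\pi}\left(\frac{\|\psi'\|_2^2+\|\psi''\|_2^2}{\|\psi\|_2^2+\|\psi'\|_2^2}\right)^{1/2}.
$$

**Theorem 3.** *Assume K and F(0). Then*
$$
\frac{\mathcal N_n}{\log n}\longrightarrow\frac{\gamma_q}{6}\quad\text{in probability}.
$$
*Moreover, for $1/3\le\iota<\iota'\le1/2$, the number of local minimizers in $[n^{-\iota'},n^{-\iota}]$ is $\{\gamma_q(\iota'-\iota)+o_p(1)\}\log n$.*

**Theorem 4.** *Assume K and F(0). Then*
$$
\begin{aligned}
\hat\beta&\asymp_p n^{-1/2},& ISE(\hat\beta)&\asymp_p n^{-1/2},\\
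\check\beta&\asymp_p n^{-1/3}(\log n)^{1/6},\qquad& ISE(\check\beta)&\asymp_p n^{-2/3}(\log n)^{1/3},
\end{aligned}
$$
*whereas $ISE(n^{-1/3})=O_p(n^{-2/3})$.*

**Remark 2.** The limit in Theorem 3 does not depend on $f$, and Lemma B5 explains why. Between $n^{-1/2}$ and $n^{-1/3}$, the score is dominated by a product of two errors: the error in the total weight of the observations below $\beta$, and the error of the estimator at $x=0$. The first varies slowly with $\beta$. The score therefore follows the oscillations of the estimator at one point, rather than its integrated error.

## 5. Examples

Gamma densities with shape $a+1\ge1$ satisfy F($a$). Among them, $P(\mathcal N_n=1)\to1$ if and only if the shape is at least $3/2$.

| Shape | Number of local minima | Order of $\hat\beta$ |
|---|---|---|
| $1$ | $\{\gamma_q/6+o_p(1)\}\log n$ | $n^{-1/2}$ |
| in $(1,3/2)$ | tight, with no fixed upper bound | $n^{-1/(a+2)}$ |
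| $\ge3/2$ | one, with probability tending to one | $n^{-2/5}$ |

Kakizawa's density has shape 2, so $P(\mathcal N_n\ge2)$ tends to zero but is at least a constant times $n^{-2/5}$.

For the log-normal kernel, $\psi(v)=e^{1/2}\varphi(v+1)$, so
$$
\gamma_0=\frac{\sqrt{5/6}}{2\pi}\approx0.145.
$$
The growth in Theorem 3 is therefore slow. The more serious consequence is Theorem 4, by which ordinary LSCV loses a factor of order at least $n^{1/6}$.

## 6. Discussion

The proofs need the kernel to be analytic in $\beta$ and to decay rapidly as $s\to0$. They do not cover Chen's gamma kernel or the power exponential generator with exponent $3/2$, which Kakizawa also simulated. We prove no upper bound matching Theorem 1(ii). The densities in Theorems 2–4 lie outside Kakizawa's Assumption F, so these results do not conflict with his.

## Appendix A

Assumptions K and F($a$) are in force. The positive constants $C,c$ do not depend on $n$ or $\beta$. A dot denotes $\beta\,\partial/\partial\beta$. We allow $\beta$ to range over a sector $\Sigma=\{|\arg\beta|<\delta\}$, with $\delta$ small, and write $b=|\beta|$. Squares are taken without complex conjugation.

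### Appendix A.1 Bounds on the Kernel

Let $K_\beta\phi(x)=\int k(s;\beta,x)\phi(s)\,ds$, let $K_\beta^\top$ be its transpose, and put
$$
G_\beta(s,t)=\int_0^\infty k(s;\beta,x)k(t;\beta,x)\,dx,\qquad H_\beta(s,t)=G_\beta(s,t)-k(s;\beta,t)-k(t;\beta,s).
$$
Define
$$
\tau(x)=(1+x/b)^{1/2},\quad\lambda(x)=b\tau(x),\quad\chi(s)=\min(1,s/b),\quad
P_N(s,x)=\frac{(1+|\tau(s)-\tau(x)|)^{-N}}{\lambda(x)}.
$$
Call $\omega$ *moderate* if it is a product of fixed real powers of functions $x+b'$ with $b'\ge b$. Since $\tau(s)/\tau(x)\le1+|\tau(s)-\tau(x)|$, a moderate factor can be moved from one argument of $P_N$ to the other at the cost of lowering $N$. In particular, the two arguments can be interchanged at that cost. As $ds=2\lambda(s)\,d\tau(s)$, we have for large $N$
$$
\int_0^\infty P_N(s,x)^j\omega(s)\,ds\le C\lambda(x)^{1-j}\omega(x),\qquad j=1,2.\tag{A1}
$$

**Lemma A1.** *(i) $k$ and $G_\beta$ are holomorphic in $\beta\in\Sigma$, and for every $N$,*
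$$
|k(s;\beta,x)|\le C_N\chi(s)^NP_N(s,x),\qquad
\int|k(s;\beta,x)k(t;\beta,x)|\,dx\le C_N\chi(s)^N\chi(t)^NP_N(s,t).\tag{A2}
$$
*The kernel is also holomorphic in $x$ for $|x|<2\delta b$, where the first bound holds with $P_N(s,0)$.*

*(ii) As $b\downarrow0$, locally uniformly in real $y,y'$,*
$$
\sqrt b\,k(1+y\sqrt b;b,1+y'\sqrt b)\to\varphi(y-y'),\qquad
\sqrt b\,G_b(1+y\sqrt b,1+y'\sqrt b)\to(\varphi*\varphi)(y-y').
$$

*(iii) $G_\beta(s,s)=\zeta(\beta s)^{-1/2}\kappa(\beta/s)$, where $\kappa$ is bounded and holomorphic on $\Sigma$, and $\kappa\to1$ at the origin in every smaller sector.*

**Proof.** Put $\bar v=\log\{s/(x+b)\}$ and $\tau=\tau(x)$. Then $m=\tau^2\{1+O(\delta)\}$ and $v=\bar v+O(\delta\tau^{-2})$. The addition formulas give
$$
\sqrt m\,h(v)=\tau h(\bar v)\{1+O(\delta)\}+O(\delta),\qquad |h'(v)|\le C\{1+|h(\bar v)|\}.
$$
Since $|h(\bar v)|\ge|\bar v|$, for small $\delta$ we get
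$$
|k(s;\beta,x)|\le C\,\frac\tau s\,e^{-\tau^2\bar v^2/4}\le \frac{C_N}{\lambda(x)}\,e^{-2N\tau|\bar v|}.\tag{A3}
$$
Now $e^{-\tau|\bar v|}\le\chi(s)$, and Bernoulli's inequality gives
$$
e^{\tau|\bar v|}\ge1+\frac{|s-x-b|}{\lambda(x)}\ge\tfrac12\big(1+|\tau(s)-\tau(x)|\big).
$$
This proves the first bound. The second follows by integrating with respect to $\tau(x)$. For complex $x$, repeat the argument with $\tau=1$ and $\bar v=\log(s/b)$.

Part (ii) follows by substitution and dominated convergence. Part (iii) follows from $G_\beta(s,s)=s^{-1}G_{\beta/s}(1,1)$, parts (i) and (ii), and Vitali's theorem. ∎

By Cauchy's estimate, $\dot k$ and $\dot G_\beta$ obey the same bounds for real $\beta$.

### Appendix A.2 Auxiliary Lemmas

Let $B_\beta=K_\beta f-f$ and $I(\beta)=\int B_\beta^2$. Put $a'=a$ if $a>0$, and $a'=1$ if $a=0$.

**Lemma A2.** *For $b\le1$,*
$$
|B_\beta(x)|+|K_\beta^\top B_\beta(x)|\le Cb(x+b)^{a'-1}(1+x)^{-a'-1}.\tag{A4}
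$$
*As $b\downarrow0$,*
$$
I(b)\sim\begin{cases}b^2\int B_f^2,&a=0\text{ or }a>1/2,\\ c_1b^2\log(1/b),&a=1/2,\\ c\,b^{2a+1},&0<a<1/2,\end{cases}
$$
*with positive constants. For sufficiently small $b_0$, we have $|I(\beta)|\le CI(b)$ and $0<I(b)\le\dot I(b)\le3I(b)$ whenever $b\le b_0$.*

**Proof.** For real $\beta$, $\int k\,ds=1$ and, by symmetry, $\int k\log s\,ds=\log(x+\beta)$. Both identities extend to $\Sigma$.

The first two derivatives of $f(s)$ with respect to $\log s$ are bounded by $Cs^{a'}(1+s)^{-a'-1}$. Expand $f$ in $\log s$ about $s=x+b$. We have $\int k\bar v\,ds=O(\tau^{-2})$, and (A3) gives $\int|k|\bar v^2e^{C|\bar v|}ds=O(\tau^{-2})$. Hence $K_\beta f(x)-f(x+b)$ satisfies the bound in (A4). So does $f(x+b)-f(x)$. The bound for $K_\beta^\top B_\beta$ follows from (A1).

For real $\beta=b$, the same expansion gives $B_b(x)=bB_f(x)+o(bx^{a'-1})$ as $b/x\to0$, uniformly for bounded $x$. There are three cases.

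- If $a'>1/2$, use dominated convergence. Here $B_f\not\equiv0$, since no combination of $1$ and $x^{-1/2}$ is a density.
- If $a=1/2$, use (A4) and $B_f(x)\sim\frac58g(0)x^{-1/2}$ at the origin.
- If $0<a<1/2$, then $b^{-a}B_b(by)\to g(0)\{\int k(s;1,y)s^ads-y^a\}$. This limit is positive near $y=0$, and (A4) gives the square integrable majorant $C(1+y)^{a-1}$.

In each case (A4) gives $|I(\beta)|\le CI(b)$. By Vitali's theorem, $\dot I(b)/I(b)\to\min(2,2a'+1)\in(1,2]$. ∎

We use two standard facts about a holomorphic function $X$ on a rectangle $\mathcal R$ and a compact set $\mathcal K$ in its interior.

**(H1)** The suprema over $\mathcal K$ of $|X|$, $|X'|$ and $|X''|$ are at most $C\int_{\mathcal R}|X|$.

**(H2)** For a fixed interior point $z_0$, the number of zeros of $X$ in $\mathcal K$ is at most $C\log\{\sup_{\mathcal R}|X|/|X(z_0)|\}$.

The first follows from Cauchy's formula. The second is Jensen's formula after a conformal map. We apply them in the variable $\log\beta$. Thus (H1) turns a pointwise moment bound into the same bound for the supremum over a *window* $[b,eb]$, including derivatives. It also gives tightness in the space of holomorphic functions.

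## Appendix B

Put
$$
s_n=n^{-1/(a+2)},\qquad r_n=\min(s_n,n^{-2/5}),\qquad d_n=n^{-2}r_n^{-3},\qquad u=b/r_n.
$$
The smallest observation satisfies $Y_{(1)}\asymp_p s_n$. Note that $r_n=s_n$ and $d_n=s_n^{2a+1}$ when $a\le1/2$, while $d_n=r_n^2$ when $a\ge1/2$.

### Appendix B.1 Basic Results for the Score

Let $w_i=\mu/Y_i$. The score is a positive multiple, not depending on $\beta$, of
$$
S_n(\beta)=\frac1{n(n-1)}\Big\{\sum_iw_i^2G_\beta(Y_i,Y_i)+\sum_{i\ne j}w_iw_jH_\beta(Y_i,Y_j)\Big\}.
$$
Let $D_n(\beta)$ denote the contribution of the first sum. Introduce the centered random measures $\nu_i=w_i\delta_{Y_i}-f(s)\,ds$, and put
$$
L_n[\phi]=\frac1n\sum_i\nu_i(\phi),\qquad W_n[H]=\frac1{n(n-1)}\sum_{i\ne j}(\nu_i\otimes\nu_j)(H).
$$
Hoeffding's decomposition gives
$$
S_n(\beta)=C_n+I(\beta)+D_n(\beta)+Q_n(\beta)+R_n(\beta),\tag{B1}
$$
where $Q_n=W_n[H_\beta]$, $R_n=2L_n[K_\beta^\top B_\beta-B_\beta]$, and $C_n=-\int f^2-2L_n[f]$ does not depend on $\beta$.

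For $0<\eta<1$, the event $\Omega_\eta=\{Y_{(1)}>\eta s_n\}$ has probability at least $1-C\eta^{a+2}$. Write $\|X\|_\eta=E[|X|;\Omega_\eta]$. Constants in bounds for this norm may depend on $\eta$.

**Lemma B1.** *With $\rho_n(ds)=f(s)\,ds/(s+s_n)$,*
$$
\|L_n[\phi]\|_\eta^2\le\frac Cn\int|\phi|^2d\rho_n,\qquad\|W_n[H]\|_\eta^2\le\frac C{n^2}\iint|H|^2d\rho_n\,d\rho_n .
$$

**Proof.** On $\Omega_\eta$ we have $\nu_i=\nu_i^\circ-\nu^\flat$, where $\nu_i^\circ$ is the restriction of $\nu_i$ to $(\eta s_n,\infty)$, and $\nu^\flat=f1_{(0,\eta s_n]}\,ds$. The $\nu_i^\circ$ are independent and centered, with $E|\nu_i^\circ(\phi)|^2\le C\int|\phi|^2d\rho_n$. By the Cauchy–Schwarz inequality,
$$
|\nu^\flat(\phi)|^2\le Cs_n^{a+2}\int|\phi|^2d\rho_n=\frac Cn\int|\phi|^2d\rho_n.
$$
Expand $L_n$ into two terms and $W_n$ into four, and apply these bounds in each variable. The term of $W_n$ involving only the $\nu_i^\circ$ is a degenerate U-statistic, which supplies the factor $n^{-2}$. ∎

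**Lemma B2.** *Let $b\le1$. If $a\le1/2$, then*
$$
\|Q_n\|_\eta\le Cd_n\begin{cases}u^{-1/4},&u\le1,\\u^{a-1}(1+1_{\{a=0\}}\log u)^{1/2},&u\ge1,\end{cases}
\qquad
\|R_n\|_\eta\le C\begin{cases}d_nu^{3a/2},&a>0,\\ b\,(n^{-1}\log n)^{1/2},&a=0.\end{cases}
$$
*If $a<1/2$, then $\|D_n\|_\eta\le Cd_nu^{-1/2}(1+u)^{a-1/2}$. If $a>1/2$ and $\alpha=\min(a,5/8)$, then*
$$
\|Q_n\|_\eta+\|R_n\|_\eta\le Cd_nb^{\alpha-1/2}(u^{-1/2}+u^{3/4}).
$$

**Proof.** In all cases put $\alpha=\min(a,5/8)$, so that $f(s)\le Cs^\alpha$. Note that $\chi(s)/(s+s_n)\le2/(s+b+s_n)$. Lemma B1, (A1) and (A2) give
$$
\|Q_n\|_\eta^2\le\frac{C}{n^2\sqrt b}\int_0^\infty\frac{t^\alpha(t+b)^{\alpha-1/2}}{(t+s_n)(t+b+s_n)}\,dt .
$$
The integral is $O(s_n^{2a-3/2})$ if $a\le1/2$, and $O(b^{2\alpha-3/2})$ if $a>0$. It is $O\{b^{-3/2}(1+\log u)\}$ if $a=0$ and $u\ge1$.

For $a>0$, (A4) gives
$$
\|R_n\|_\eta^2\le \frac{Cb^2}{n}\int_0^\infty(t+b)^{2\alpha-2}t^{\alpha-1}dt=\frac{Cb^{3\alpha}}n.
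$$
For $a=0$, the right side of (A4) is $O(b)$, and $\rho_n$ has mass $O(\log n)$. Finally, for $a<1/2$,
$$
\|D_n\|_\eta\le\frac C{n\sqrt b}\int_0^\infty\frac{t^{a-1/2}}{t+b+s_n}\,dt=\frac{C(b+s_n)^{a-1/2}}{n\sqrt b}.
$$
Substituting $b=ur_n$ gives the assertions. ∎

Write $|X|^*=|X|+|\dot X|+|\ddot X|$. Applying (H1) on each window and summing geometric series, we obtain, uniformly for real $\beta\le b_0$,
$$
|Q_n|^*+|R_n|^*=\begin{cases}o_p(d_n)(u^{-1/2}+u),&a>1/2,\\O_p(d_n)(u^{-3/8}+u),&0<a\le1/2.\end{cases}\tag{B2}
$$
The second bound also holds for $a=0$ on $u\le1$.

**Lemma B3.** *With probability tending to one, $S_n$ attains its infimum over $(0,\infty)$, and does so only in $(0,b_0)$.*

**Proof.** The observations are distinct, so $S_n(b)\to\infty$ as $b\downarrow0$ by Lemma A1.

We have $|G_b|+|H_b|+|\dot H_b|\le C/b$, $n^{-1}\sum w_i\to1$ and $n^{-2}\sum w_i^2\to0$. The law of large numbers for U-statistics and equicontinuity therefore give $S_n\to I-\int f^2$ uniformly on $[b_1,\infty)$, for each $b_1>0$.

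The function $I$ is continuous, tends to $0$ at the origin, and tends to $\int f^2$ at infinity. It is positive, because $K_bf(x)<f(x)$ at a maximizer $x$ of $f$. Choosing $b_1$ with $I(b_1)<\inf_{b\ge b_0}I(b)$ completes the proof. ∎

**Lemma B4.** *Let $0\le a<1/2$. For each $\varepsilon>0$ there is $u_0>0$ such that, for large $n$, $\dot S_n\le-d_n$ on $(0,u_0s_n]$ with probability at least $1-\varepsilon$. For each $M$, the number of zeros of $\dot S_n$ in $(0,Ms_n]$ is $O_p(1)$.*

**Proof.** By Lemma A1(iii), when $b/Y_{(1)}$ is small enough, every summand of $\dot D_n(b)$ is negative, and
$$
\dot D_n(b)\le-cn^{-2}Y_{(1)}^{-5/2}b^{-1/2}=-c\,(s_n/Y_{(1)})^{5/2}d_nu^{-1/2}.
$$
By (B2) and Lemma A2, the other terms of $\dot S_n$ are $O_p(d_n)u^{-3/8}$ uniformly on $u\le1$. This proves the first assertion.

By Lemmas A2 and B2 and (H1), $\dot S_n(s_ne^z)/d_n$ is $O_p(1)$ uniformly on compact subsets of $\{|\operatorname{Im}z|<\delta\}$. The second assertion follows from (H2) with $z_0=\log u_0$. ∎

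### Appendix B.2 Preliminary Results for $f(0)>0$

Here $a=0$, so $s_n=d_n=n^{-1/2}$. Put
$$
\ell=\log(b/s_n),\qquad t_n=n^{-1/3}(\log n)^{1/6},\qquad\sigma^2=\mu f(0).
$$
For $es_n\le b\le Mt_n$ we have $nb^3\le C_M\sqrt\ell$. In this range, Lemmas A2 and B2 give
$$
\|S_n(\beta)-C_n\|_\eta\le C_M\frac{\sqrt\ell}{nb}.\tag{B3}
$$
Let $Z(z)=\int\psi(v-z)\,dW(v)$, where $W$ is a two-sided Brownian motion. On the real line, $Z$ is a stationary Gaussian process. It is ergodic because its covariance tends to zero.

**Lemma B5.** *Let $b=b_n$ be real, with $b/s_n\to\infty$ and $b/t_n\to0$, and put $V_n=\sqrt nL_n[1_{(0,b]}]$. Then $V_n/(\sigma\sqrt\ell)$ is asymptotically standard normal, and*
$$
-\frac{nb}{2\sigma V_n}\{S_n(be^z)-C_n\}\ \xrightarrow{d}\ e^{-z}Z(z)
$$
*as holomorphic functions on $|\operatorname{Im}z|<\delta$. For two such sequences whose ratio tends to infinity, the last convergence holds jointly, with independent copies of $Z$.*

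**Proof.** The part of $V_n$ coming from $(0,s_n]$ is $O_p(1)$. The rest is a sum of independent, centered, uniformly bounded terms, with total variance asymptotic to $\sigma^2\ell\to\infty$. This proves the first assertion.

Let $\beta=be^z$, with $z$ in a compact set, and put $k_0=k(\cdot\,;\beta,0)$. Define
$$
H^0(s,t)=H_\beta(s,t)+k_0(s)1_{\{t\le b\}}+k_0(t)1_{\{s\le b\}}.
$$
Lemma A1(i), with Cauchy's estimate in $x$, gives $|H^0(s,t)|\le C\chi(s)\chi(t)P_N(s,t)$. Hence $\|W_n[H^0]\|_\eta\le C/(nb)$ by Lemma B1. Also,
$$
W_n[k_0\otimes1_{(0,b]}]=\frac n{n-1}L_n[k_0]L_n[1_{(0,b]}]-\frac1{n(n-1)}\sum_i\nu_i(k_0)\nu_i(1_{(0,b]}),
$$
and the last term has absolute mean at most $C/(nb)$. Lemma B2 gives the same bound for $\|D_n\|_\eta$ and $\|R_n\|_\eta$. Moreover, $nb|I(\beta)|\le Cnb^3=o(\sqrt\ell)$. Thus (B1) and (H1) yield, locally uniformly,
$$
nb\{S_n(be^z)-C_n\}=-2V_ne^{-z}Z_n(z)+o_p(\sqrt\ell),\qquad Z_n(z)=\sqrt nL_n\big[\psi\{\log(\cdot/b)-z\}\big].
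$$

The summands of $Z_n(z)$ are bounded by $Ce^{-\ell}\to0$. For real $z,z'$, the covariance tends to $\sigma^2\int\psi(v-z)\psi(v-z')\,dv$. Covariances between separated scales tend to zero. Finally, $E|Z_n(z)|^2$ is locally bounded. The central limit theorem and (H1) complete the proof. ∎

To add the numbers of zeros over many windows, we must rule out rare windows with very many zeros. The next estimate does this.

**Lemma B6.** *Fix $M$. There is $\ell_0$ such that, for large $n$, real $b$ with $e^{\ell_0}s_n\le b\le Mt_n$, and $e^{-\ell/4}\le\varepsilon\le1$,*
$$
P\big(nb|\dot S_n(b)|\le\varepsilon\sqrt\ell\big)\le C\sqrt\varepsilon .
$$

**Proof.** Put $y=s_ne^{\ell/4}$ and $\mathcal I=\{i:Y_i\le y\}$. Let $\mathcal G$ be the σ-field generated by $\mathcal I$ and $(Y_j)_{j\notin\mathcal I}$. By Chebyshev's inequality,
$$
ce^{\ell/2}\le|\mathcal I|\le Ce^{\ell/2}\tag{B4}
$$
except with probability $O(e^{-\ell/2})$. Define
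$$
F(x)=\frac1n\sum_{j\notin\mathcal I}w_j\dot k(Y_j;b,x),\qquad\Theta=e^\ell F(0),\qquad U=\frac1{\sqrt n}\sum_{i\in\mathcal I}\frac1{Y_i}.
$$

*Step 1: the derivative is nearly affine in $U$.* We claim that
$$
(n-1)b\,\dot S_n(b)=\Gamma-2\mu\Theta U+\Delta,\qquad P(|\Delta|>e^{-\ell/4})\le Ce^{-\ell/4},\tag{B5}
$$
where $\Gamma$ is $\mathcal G$-measurable.

Let $\Gamma$ collect the terms with no index in $\mathcal I$. Next consider the terms in which some $Y_i$, $i\in\mathcal I$, is an argument of $G_b$ or the first argument of $k$. By (A2), their total has absolute mean at most
$$
C(nb^2+1)(y/b)^4\le Ce^{-\ell}.
$$
The remaining terms sum to $-2b\sum_{i\in\mathcal I}w_iF(Y_i)$. Replacing $F(Y_i)$ by $F(0)$ gives $-2\mu\Theta U$, with error at most $2\mu b|\mathcal I|\sup_{0\le x\le y}|F'(x)|$.

For complex $|x|\le\delta b$ we have $\int\dot k(s;b,x)\,ds=0$. Since $|f(s)-f(0)|\le Cs$, it follows that
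$$
|EF(x)|\le C\{b+(y/b)^4\}\le Ce^{-\ell}.
$$
The variance of $F(x)$ is at most $C/(nb^2)=Ce^{-2\ell}$. Cauchy's formula now gives $E\sup_{x\le y}|F'(x)|\le Ce^{-\ell}/b$. Together with (B4) and Markov's inequality, this proves (B5).

*Step 2: $\Theta$ is rarely small.* It is a sum of $n$ iid terms bounded by $Ce^{-\ell}$. Since $b\dot k(s;b,0)=-(\psi+\psi')\{\log(s/b)\}$, its variance is bounded away from zero. The Berry–Esseen theorem gives
$$
P(|\Theta|\le\sqrt\varepsilon)\le C\sqrt\varepsilon.
$$

*Step 3: $U$ is spread out given $\mathcal G$.* Conditionally, $U=e^{-\ell/4}\sum_{i\in\mathcal I}\xi_i$, where the $\xi_i=y/Y_i$ are iid with density at least $c\,x^{-3}$ on $(1,\infty)$. For small $|t|$, restricting to $\xi_2\le2$ and $4\le\xi_1\le1/|t|$ gives
$$
1-|Ee^{it\xi_1}|^2=E[1-\cos t(\xi_1-\xi_2)]\ge ct^2\log(1/|t|).
$$
On the event (B4), therefore, $|E[e^{itU}\mid\mathcal G]|\le e^{-c\ell t^2}$ for $|t|\le e^{\ell/8}$.

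Esseen's concentration inequality (see Petrov (1995)) states that
$$
\sup_xP(|X-x|\le r)\le Cr\int_{|t|\le1/r}|Ee^{itX}|\,dt.
$$
It yields $\sup_xP(|U-x|\le r\mid\mathcal G)\le Cr/\sqrt\ell$ for $r\ge e^{-\ell/8}$.

Outside the exceptional events above, the event in the lemma confines $U$ to a $\mathcal G$-measurable interval of length $C\sqrt{\varepsilon\ell}$. This has conditional probability at most $C\sqrt\varepsilon$. ∎

### Appendix B.3 Proofs of Main Results

**Proof of Theorem 1(i).** Put $l_n=1$ if $a>1/2$, and $l_n=\log(1/r_n)$ if $a=1/2$. We first note that
$$
\frac{\zeta\mu^2}{nl_n}\sum_iY_i^{-5/2}\to c_2\quad\text{in probability},
$$
and that the terms with $Y_i\le M'r_n$ contribute $o_p(1)$, for each fixed $M'$. For $a>1/2$, both statements follow from integrability. For $a=1/2$, the part of $n^{-1}\sum Y_i^{-5/2}$ with $Y_i\le M'r_n$ is $O_p(1)$. The rest has mean asymptotic to $g(0)l_n/\mu$ and bounded variance.

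By Lemma A1(iii), on letting $M'\to\infty$, we obtain
$$
D_n=\{c_2+o_p(1)\}\,l_nd_nu^{-1/2}
$$
uniformly on $u\le M$, for each fixed $M$, together with the corresponding formulas for $\dot D_n$ and $\ddot D_n$. Also, $|\dot D_n|=O_p(l_nd_n)u^{-1/2}$ uniformly in all $u$. By (B2),
$$
|Q_n|^*+|R_n|^*=o_p(l_nd_n)(u^{-1/2}+u).
$$
By Lemma A2, $\dot I\le Cl_nd_n$ for $u\le1$, and $\dot I\ge cl_nd_nu^{3/2}$ for $r_n\le b\le b_0$.

Consequently, for large $M$ and with probability tending to one, $\dot S_n<0$ on $(0,r_n/M]$ and $\dot S_n>0$ on $[Mr_n,b_0]$. On the remaining interval,
$$
\frac{S_n(ur_n)-C_n}{l_nd_n}\to c_1u^2+c_2u^{-1/2}\tag{B6}
$$
in probability, in the $C^2$ norm. The limit has a positive second derivative in $\log u$ and is minimized at $u_*$. Lemma B3 completes the proof. ∎

**Proof of Theorems 1(ii) and 2.** Let $0<a<1/2$. On $s_n\le b\le b_0$ we have $\dot I\ge cd_nu^{2a+1}$, while the other terms of $\dot S_n$ are uniformly $O_p(d_n)u$. So the largest critical point in $(0,b_0)$ is $O_p(s_n)$. Lemmas B3 and B4 now give the tightness and location statements of Theorem 2.

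For the lower bounds, let $a>0$ with $a\ne1/2$. We place $p$ nearly tied pairs below the rest of the sample.

*Step 1: the pairs.* For small $\vartheta>0$, let $y_1,\dots,y_{2p}$ be the points
$$
\vartheta^{3j}\quad\text{and}\quad\vartheta^{3j}(1+\vartheta^{3/4}),\qquad j=1,\dots,p.
$$
By scaling, observations at $r_ny_1,\dots,r_ny_{2p}$ contribute $r_n^{-3}\Pi(u)$ to $n(n-1)S_n(ur_n)$ through their own terms, where
$$
\Pi(u)=\mu^2\Big\{\sum_i\frac{G_u(y_i,y_i)}{y_i^2}+\sum_{i\ne i'}\frac{H_u(y_i,y_{i'})}{y_iy_{i'}}\Big\}.
$$
As $\vartheta\to0$,
$$
\vartheta^{15j/2}u^{1/2}\,\Pi(u)\to\begin{cases}4\mu^2\{\zeta-\varphi(0)\}<0,&u=\vartheta^{3j+1},\\2\mu^2\zeta>0,&u=\vartheta^{3j+2}.\end{cases}\tag{B7}
$$
Indeed, the gap in the $j$th pair, divided by the kernel width, is of order $\vartheta^{1/4}$ in the first case and $\vartheta^{-1/4}$ in the second. By Lemma A1, this pair gives the stated limits. Terms involving a later pair are smaller than every power of $\vartheta$ by (A2), since either both points are $O(\vartheta u)$ or their $\tau$-distance is at least $c\vartheta^{-1/2}$. All other terms are $O(\vartheta^3)$ after normalization.

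*Step 2: the other observations.* Let $S'$ and $C'$ be the score and the constant in (B1) for the other $n-2p$ observations. Fix $N>\max(a,p)+2$. For large $M$, with probability at least $3/4$, these observations satisfy
$$
\sum Y_j^{-N}\le Ms_n^{-N},\qquad|S'(ur_n)-C'|\le Md_nu^{-1/2}\quad(0<u\le1).\tag{B8}
$$
The first bound follows from Markov's inequality on $\Omega_\eta$. The second follows from Lemmas A1(iii) and A2, (B2), and $\sum Y_j^{-5/2}=O_p(r_n^{-5/2})$.

For $t\ge\max(2s,b)$, (A2) gives $|H_b(s,t)|\le Cb^{-1}(b/t)^{N-1}$. For small $\vartheta$, the cross terms between the two groups therefore contribute at most
$$
CMd_n(r_n/s_n)^N\,u^{N-2}\sum_iy_i^{-1}\tag{B9}
$$
to $S_n$. At the $2p$ values of $u$ in (B7), this is $O(d_n\vartheta)$.

*Step 3: counting.* Fix $\vartheta$ small. By (B7)–(B9), $S_n$ minus a constant has alternating signs at these $2p$ values, with a positive sign at the smallest. This remains true when $(y_i)$ varies in a small fixed box. It gives at least $p-1$ local minima.

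If $a>1/2$, we also require that $(S'-C')/d_n$ be close to the positive limit in (B6) at $u_*/2$, $u_*$ and $2u_*$. This has probability tending to one. At these three points, $\Pi$ is arbitrarily small for small $\vartheta$, and (B9) is $o(d_n)$ because $r_n/s_n\to0$. There are then $p$ local minima below $u_*r_n/2$, and another in $(u_*r_n/2,2u_*r_n)$.

The $2p$ chosen observations are the smallest in the sample, so different sets of indices give disjoint events. The total probability is at least
$$
c\binom n{2p}r_n^{2p(a+2)}\ge c\,(nr_n^{a+2})^{2p}.
$$
The right side is constant if $a<1/2$, and equals $cn^{-2p(2a-1)/5}$ if $a>1/2$. ∎

**Proof of Theorem 3.** *Step 1: the ends of the range.* By Lemma B2 and (H1), the supremum of $|\dot S_n-\dot I|/b^2$ over a window at $b\ge t_n$ has $\|\cdot\|_\eta$-norm at most
$$
C\{(t_n/b)^3+b^{-1}(n^{-1}\log n)^{1/2}\}.
$$
Since $\dot I\ge cb^2$, summing over windows gives
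$$
\lim_{M\to\infty}\liminf_{n\to\infty}P\big(\dot S_n>0\text{ on }[Mt_n,b_0]\big)=1.\tag{B10}
$$
By Lemma B4, for fixed $J$ there are only $O_p(1)$ critical points below $e^Js_n$.

*Step 2: uniform integrability.* Put $\beta_j=e^js_n$, and let $X_j$ be the number of sign changes of $\dot S_n$ in $[\beta_j,\beta_{j+1})$. Consider $j\ge J\ge\ell_0$ with $\beta_j\le Mt_n$. Define
$$
A_j=\frac{n\beta_j}{\sqrt j}\sup_{|\operatorname{Re}z|\le2,\ |\operatorname{Im}z|\le\delta/2}|\dot S_n(\beta_je^z)|,\qquad
a_j=\frac{n\beta_j}{\sqrt j}|\dot S_n(\beta_j)|.
$$
By (H2), $X_j\le C\log(A_j/a_j)$. By (B3) and (H1), $\|A_j\|_\eta\le C$.

Let $\Omega'$ be the part of $\Omega_\eta$ on which $a_j>e^{-j/4}$ for all these $j$. Lemma B6 gives $P(\Omega_\eta\setminus\Omega')\le Ce^{-J/8}$, and $P(\{a_j<e^{-x}\}\cap\Omega')\le Ce^{-x/2}$ for all $x\ge0$. Hence
$$
E[X_j^2;\Omega']\le C\tag{B11}
$$
uniformly in $j$ and $n$. The probability of $\Omega'$ can be made arbitrarily close to one by the choice of $\eta$ and $J$. In particular, the windows between $n^{-1/3}$ and $Mt_n$ contain only $O_p(\log\log n)$ sign changes.

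*Step 3: a law of large numbers.* The critical points of $e^{-z}Z(z)$ are the zeros of $Z'-Z$. A smooth, nondegenerate, centered stationary Gaussian process $\mathcal X$ almost surely has only simple real zeros. By Rice's formula, their mean number per unit length is $\pi^{-1}(\operatorname{Var}\mathcal X'/\operatorname{Var}\mathcal X)^{1/2}$; see Cramér and Leadbetter (1967) for both facts. The number $X$ of zeros of $Z'-Z$ in $[0,1]$ therefore satisfies
$$
EX=\frac1\pi\,\frac{\|\psi'+\psi''\|_2}{\|\psi+\psi'\|_2}=2\gamma_q .
$$

Take distinct $x,x'\in(0,1/6)$. Simple zeros are stable under convergence of holomorphic functions, and almost surely no zero lies at $0$ or $1$. So Lemma B5 shows that $(X_{\lfloor x\log n\rfloor},X_{\lfloor x'\log n\rfloor})$ converges in law to two independent copies of $X$.

Fix $L$ and $0\le x_1<x_2\le1/6$. Bounded convergence in $(x,x')$, applied to the first two moments, gives
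$$
\frac1{\log n}\sum_{x_1\log n\le j<x_2\log n}\min(X_j,L)\to(x_2-x_1)E\min(X,L)\quad\text{in }L^2.
$$
By (B11), the truncation error from $j\ge J$ has mean at most $C/L$ on $\Omega'$. Letting $L\to\infty$, the untruncated sum is $\{2\gamma_q(x_2-x_1)+o_p(1)\}\log n$.

Minima and maxima alternate, so in any interval the number of minima is half the number of sign changes, up to one. Together with Steps 1 and 2, this proves both assertions. ∎

**Proof of Theorem 4.** Let $M_n\to\infty$ be arbitrary, subject to $M_n\le\log n$.

*Step 1: the largest local minimizer.* By (B10), $\check\beta=O_p(t_n)$. Apply Lemma B5 with $b=t_n/M_n$. By ergodicity, the probability that $Z'-Z$ has at least two zeros in $(0,T)$ tends to one as $T\to\infty$. One of two consecutive sign changes of $\dot S_n$ is a minimum. Thus $P(\check\beta\ge t_n/M_n)\to1$. Since $M_n$ is arbitrary, $\check\beta\asymp_pt_n$.

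*Step 2: the global minimizer.* Apply Lemma B5 with $b=s_n\sqrt{M_n}$. We have $|V_n|\to\infty$ in probability, and $Z$ takes both signs on $(0,T)$ with probability tending to one as $T\to\infty$. Hence, with probability tending to one,
$$
\inf_\beta\{S_n(\beta)-C_n\}\le-\frac1{nb}=-d_nM_n^{-1/2}.
$$
On the other hand, Lemma B2 and (H1) give, uniformly on $[s_n,b_0]$,
$$
|Q_n|=O_p(d_n)u^{-3/4},\qquad|R_n|=O_p\{n^{-1/2}(\log n)^{3/2}\}\,b .
$$
Since $D_n\ge0$ and $I\ge cb^2$, on $[M_ns_n,b_0]$ we have
$$
S_n-C_n\ge-O_p(d_nM_n^{-3/4})-O_p(n^{-1}\log^3n).
$$
By Lemma B3, $P(\hat\beta\le M_ns_n)\to1$. With Lemma B4, this gives $\hat\beta\asymp_ps_n$.

*Step 3: the errors.* Lemma B1 gives
$$
\frac\mu{\hat\mu}-1=L_n\Big[\frac{s}{s+\epsilon}\Big]-\int\frac{\epsilon f(s)}{s+\epsilon}\,ds+\mu\epsilon=O_p(n^{-1/2}\log n).
$$
We may therefore replace $\hat f_\beta$ by $\bar f_\beta=(\mu/\hat\mu)\hat f_\beta$ in all the claimed rates. By (A1) and (A2), $E\int|\bar f_\beta-K_\beta f|^2\le C/(nb)$ on $\Sigma$. Applying (H1) to $\int(\bar f_\beta-K_\beta f)^2$, we obtain
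$$
\|\bar f_b-f\|_2=I(b)^{1/2}+O_p\{(nb)^{-1/2}\}
$$
uniformly over any fixed number of adjacent windows. Since $(nt_n)^{-1}=o(t_n^2)$, this proves all the error statements except the lower bound at $\hat\beta$.

For that bound, fix $M$ and consider $s_n/M\le b\le Ms_n$. For a large constant $\Lambda$, put
$$
T_n(\beta)=\int_{\Lambda s_n}^{2\Lambda s_n}(\bar f_\beta-K_\beta f)^2dx .
$$
The constants below may depend on $M$, but not on $\Lambda$. For real $\beta$, the kernel puts mass at least $1/2$ within $C\lambda(x)$ of $x$. By the Cauchy–Schwarz inequality, $\operatorname{Var}\bar f_b(x)\ge c/\{nx\lambda(x)\}$ on the range of integration, for large $n$. Thus
$$
ET_n(b)\ge cn^{-1/2}\Lambda^{-1/2}.
$$

The indicator of that range is at most $4\omega(x)$, where $\omega(x)=(x+b)^2/(x+b+\Lambda s_n)^2$ is moderate. Split $T_n$ into its diagonal terms and a degenerate U-statistic. For complex $\beta$, (A1) and (A2) give
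$$
\begin{aligned}
E|T_n-ET_n|^2&\le\frac C{n^3}\int_0^\infty\frac{\omega(t)^2\,dt}{(t+b)^3\lambda(t)^2}+\frac C{n^2}\int_0^\infty\frac{\omega(t)^2\,dt}{(t+b)^2\lambda(t)}\\
&\le\frac Cn\big(\Lambda^{-3}+\Lambda^{-3/2}\big).
\end{aligned}
$$
By (H1) and Markov's inequality, with probability at least $1-C\Lambda^{-1/4}$ we have $T_n(b)\ge cn^{-1/2}\Lambda^{-1/2}$ for all $b\in[s_n/M,Ms_n]$. On this interval $I(b)=O(n^{-1})$. Choosing first $M$ and then $\Lambda$ large proves $ISE(\hat\beta)\asymp_pn^{-1/2}$. ∎

## References

Borrajo, M.I., González-Manteiga, W., and Martínez-Miranda, M.D. 2017. Bandwidth selection for kernel density estimation with length-biased data. *J. Nonparametr. Stat.* **29** 636–668.

Bowman, A.W. 1984. An alternative method of cross-validation for the smoothing of density estimates. *Biometrika* **71** 353–360.

Cramér, H. and Leadbetter, M.R. 1967. *Stationary and Related Stochastic Processes*; New York: Wiley.

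Guillamón, A., Navarro, J., and Ruiz, J.M. 1998. Kernel density estimation using weighted data. *Comm. Statist. Theory Methods* **27** 2123–2135.

Hall, P. 1983. Large sample optimality of least squares cross-validation in density estimation. *Ann. Statist.* **11** 1156–1174.

Hall, P. and Marron, J.S. 1991. Local minima in cross-validation functions. *J. R. Stat. Soc. B* **53** 245–252.

Jones, M.C. 1991. Kernel density estimation for length biased data. *Biometrika* **78** 511–519.

Jones, M.C., Marron, J.S., and Sheather, S.J. 1996. A brief survey of bandwidth selection for density estimation. *J. Amer. Statist. Assoc.* **91** 401–407.

Kakizawa, Y. 2023. Asymmetric kernel density estimation for biased data. Preprint, doi:10.20944/preprints202306.1944.v1.

Petrov, V.V. 1995. *Limit Theorems of Probability Theory*; Oxford: Clarendon Press.

Rudemo, M. 1982. Empirical choice of histograms and kernel density estimators. *Scand. J. Statist.* **9** 65–78.

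Shirai, T. 2012. Limit theorems for random analytic functions and their zeros. *RIMS Kôkyûroku Bessatsu* **B34** 335–359.

Silverman, B.W. 1986. *Density Estimation for Statistics and Data Analysis*; London: Chapman and Hall.

Stone, C.J. 1984. An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* **12** 1285–1297.

Tao, T. and Vu, V. 2015. Local universality of zeroes of random polynomials. *Int. Math. Res. Not.* **2015** 5053–5139.

Wu, C.O. 1997. A cross-validation bandwidth choice for kernel density estimates with selection biased data. *J. Multivariate Anal.* **61** 38–60.
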